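\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\soft}{\Psi^{\mathrm{soft}}}
\newcommand{\stiff}{\Psi^{\mathrm{stiff}}}

\title{The Communication Exponent of Distributed\\ Center-based Clustering Is $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of a network, each holding part of a dataset, want common centers that have low cost and are stationary for the clustering of their joint data. Distributed gradient clustering and related methods reach stationarity in the limit. We determine how many bits it takes to reach accuracy $\eps$. Exchanging gradients and collecting a random sample both give a bound of order $\eps^{-2}$. We show that the correct order is $\eps^{-6/5}$. First, we give a protocol that sends $\widetilde O(Kd^2\eps^{-6/5})$ bits per link for $K$ centers in $\R^d$. It works on any connected network, for any amount of arbitrarily heterogeneous data, and for all smooth radial losses, including the $K$-means, Huber, Logistic and Fair losses. Its output also has cost within $\eps^{3/5}$ of the global optimum. Second, we prove that for every $\gamma>0$ every randomized protocol needs $\eps^{-6/5+\gamma}$ bits, already for two users, $2$-means and dimension polylogarithmic in $1/\eps$. The lower bound places no restriction on messages or local computation.
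\end{abstract}

\section{Introduction}

Center-based clustering summarizes weighted samples $y_1,\ldots,y_N\in\R^d$ by centers $\bx=(x(1),\ldots,x(K))$ and a partition $C$ of the samples, at the cost
\begin{equation}\label{eq:H}
H(\bx,C)=\sum_{k\in[K]}\sum_{r\in C(k)}w_r f(x(k),y_r).
\end{equation}
The choice $f(x,y)=\frac12\|x-y\|^2$ is $K$-means. Iterative methods look for a fixed point, where each sample is assigned to a nearest center and $\nabla_\bx H(\bx,C)=0$.

Armacki, Bajovi\'c, Jakoveti\'c and Kar \cite{source} consider samples spread over a peer-to-peer network. Their method, distributed gradient clustering (DGC), handles a broad class of losses. It approaches a fixed point of the joint problem, called a \emph{consensus fixed point}, as the number of iterations and a penalty parameter grow. Saving communication is one of their reasons for preferring iterative methods to coresets, but their guarantees do not bound the total communication. This leaves a basic question: \emph{how many bits does an $\eps$-accurate consensus fixed point cost?} We determine the exponent of $1/\eps$. The protocol that attains it uses both a sample of the data and an exchange of gradients.

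\textbf{Literature review}. Asymptotic convergence of peer-to-peer clustering is proved in \cite{forero,kar,source}, and the role of initialization is examined in \cite{init}. Lloyd's method is analysed as a Frank--Wolfe method in \cite{fw}. The usual descent estimate gives accuracy $\eps$ after $O(\eps^{-2})$ evaluations of the joint gradient. For general smooth functions in high dimension this number of evaluations is necessary \cite{carmon}. Uniform convergence gives the same exponent for collecting a random sample. Distributed coresets \cite{balcan,cohen} and the communication lower bounds of \cite{chen,awasthi} concern approximation of the optimal clustering and do not address stationarity.

The closest lower bounds are those of Babichenko, Dobzinski and Nisan \cite{bdn} for local search on graphs, and of Babichenko and Rubinstein \cite{br} for potential games. There the players hold tables of function values. Our users hold only point sets, and the exponent $6/5$ comes from the limit this places on what their costs can encode.

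We borrow several ideas. The gradient-corrected surrogate in our protocol is that of \cite{dane,csl}, where it is analysed for smooth losses. Bounding the variance of an increment by the mass near a moving boundary is familiar from \cite{kimpollard}. The lower bound uses the lifting theorem of \cite{lifting}, nested tables in the spirit of cheat sheets \cite{cheat}, and Fourier representations by ridge functions \cite{barron}. Its hierarchy of scales recalls \cite{sv}, and its auxiliary variables recall the imitation gadgets of \cite{br}.

\textbf{Contributions}.
\begin{itemize}
\item We give a protocol that reaches accuracy $\eps$ with $\widetilde O(Kd^2\eps^{-6/5})$ bits per link, for all four losses of \cite{source}. It needs no separation, density or homogeneity assumption on the data.
\item We prove that the exponent cannot be lowered by any protocol whose cost is polynomial in the dimension.
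\item We deduce a lower bound on the number of iterations of DGC that holds for every choice of its parameters.
\end{itemize}

\textbf{Paper organization}. Section \ref{sec:problem} defines the task, Section \ref{sec:method} gives the protocol, and Section \ref{sec:main} states the two theorems. Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\textbf{Notation}. We write $[K]=\{1,\ldots,K\}$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\widetilde O$ hides logarithmic factors. The weighted average over the joint data is $\E$.

\section{Problem formulation}\label{sec:problem}

There are $m$ users at the vertices of a graph. Each knows its own samples and their weights, and can send bits to its neighbours.

\begin{assumption}\label{as:data}
The samples lie in the unit ball, and the weights are nonnegative with sum one.
\end{assumption}
\begin{assumption}\label{as:graph}
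The communication graph is connected.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss is $f(x,y)=\varphi(\|x-y\|)$ with $\varphi\ge0$ increasing, and $\nabla_x f(\cdot,y)$ is $1$-Lipschitz.
\end{assumption}

The Euclidean $K$-means, Huber, Logistic and Fair losses of \cite{source} satisfy Assumption \ref{as:loss} after division by their smoothness constants. Put
\[
F_y(\bx)=\min_{k\in[K]}f(x(k),y),\qquad F(\bx)=\E F_y(\bx),\qquad F^\star=\min F .
\]

\begin{definition}\label{def:sol}
Centers $\bx$ are an \emph{$\eps$-solution} if
\begin{enumerate}
\item $\|\nabla_\bx H(\bx,C)\|\le\eps$ for some assignment $C$ of the joint data to nearest centers;
\item $F(\bx)\le 2F^\star+\sqrt\eps$.
\end{enumerate}
\end{definition}

\begin{remark}
With $\eps=0$, the first condition defines the consensus fixed points of \cite{source}. It must be paired with some quality requirement: for $K$-means, placing all centers at the global mean and all samples in one cluster satisfies it. The second condition is deliberately weak. For $K$-means, a coreset of constant accuracy \cite{balcan} meets it.
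\end{remark}

A protocol may use shared and private randomness and unlimited local computation. Its cost is the number of bits sent in the worst case.

\section{Proposed method}\label{sec:method}

The protocol runs on a rooted spanning tree. For a small absolute constant $c>0$ and a large absolute constant $C_0$, set
\[
\delta=c\eps^{3/5},\qquad r=\eps^{4/5},\qquad \theta=c\eps^2,\qquad M=\lceil C_0\delta^{-2}Kd\log(Kd/\theta)\rceil .
\]
Let $\mathcal G$ be a $\theta$-net of the $K$-tuples of points of the unit ball, with $\log|\mathcal G|=O(Kd\log(K/\theta))$. Let $[\bz]$ be the point of $\mathcal G$ nearest to the centerwise projection of $\bz$ onto that ball. Let $g_y(\bx)$ be the gradient in $\bx$ of $f(x(k),y)$, where $k$ is the first nearest center to $y$, and let $g=\E g_y$.

Each user first rounds its samples to accuracy $\theta$ within the unit ball, and rescales its weights so that their total is rounded to a multiple of $\theta/m$. The weights are then renormalized. The root collects $M$ independent draws from the weighted data. Hats denote averages over these draws. Given centers $\bx$ and an estimate $\tilde g$ of $g(\bx)$, the root models $F(\bz)-F(\bx)$ by
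\begin{equation}\label{eq:Q}
Q(\bz)=\hat F(\bz)-\hat F(\bx)+\langle\tilde g-\hat g(\bx),\bz-\bx\rangle .
\end{equation}

\begin{algorithm}[ht]
\caption{Sample-guided clustering}\label{alg}
\begin{algorithmic}[1]
\State The root collects $M$ draws and chooses $\bx$ minimizing $\hat F$ over $\mathcal G$.
\Loop
\State Broadcast $\bx$. Sum local gradients up the tree to get $\tilde g$ with $\|\tilde g-g(\bx)\|\le\theta$.
\If{$\|\tilde g\|>r$}
\State $\bx\gets[\bx-r\tilde g/\|\tilde g\|]$.
\Else
\State Let $\bz$ minimize $Q(\bz)+\frac\eps8\|\bz-\bx\|$ over $\|\bz-\bx\|\le4r$.
\If{$Q(\bz)\le-\eps r/8$}
\State $\bx\gets[\bz]$.
\Else
\State Broadcast $\bz$ to accuracy $\theta$ as the output, and stop.
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{remark}
Only communication is optimized here. Solving the root's minimizations by exhaustive search takes time exponential in $Kd$. Also, unlike DGC, the protocol transmits $M$ samples.
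\end{remark}

\section{Main results}\label{sec:main}

\subsection{Communication cost of the method}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:data}--\ref{as:loss} hold and $0<\eps<1/3$. With probability at least $1-\eps$, Algorithm \ref{alg} stops after $O(\eps^{-6/5})$ iterations, having sent
\[
O\big(Kd^2\,\eps^{-6/5}\log^2(mKd/\eps)\big)
\]
bits over each link, and its output $\bx$ satisfies $F(\bx)\le F^\star+\eps^{3/5}$ and $\|\nabla_\bx H(\bx,C)\|\le\eps$ for every nearest-center assignment $C$.
\end{theorem}

The output is therefore an $\eps$-solution. Aborting after the stated number of iterations makes the communication bound hold in the worst case.

\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and $\gamma\in(0,1)$, and take the $K$-means loss. For every sufficiently small $\eps$ there is a dimension $d\le(\log(1/\eps))^{O(1/\gamma)}$ with the following property. Let $N\ge d^2\eps^{-2}$ be even, and let two users each hold $N/2$ equally weighted samples in the unit ball of $\R^d$, with $O(\log(1/\eps))$ bits per coordinate. Any protocol in which, on every such input, the first user outputs an $\eps$-solution with probability at least $2/3$ has cost at least $\eps^{-6/5+\gamma}$.
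\end{theorem}

The proof starts from a search problem on a tree of tables. We encode it in a function whose approximate stationary points all reveal the answer, and then realize this function by a clustering cost. Appendix \ref{app:intuition} explains why the two exponents agree.

\begin{remark}
Theorem \ref{thm:lower} applies to any cut of any network, since two users can simulate its two sides.
\end{remark}

\begin{remark}
For the $K$-means loss and two users, an iteration of DGC is determined by the size and sum of each local cluster. Exchanging these lets both users follow the iteration in exact arithmetic, using $O(Kd\log(N/\eps))$ bits. Take $N$ polynomial in $1/\eps$, and any initialization that can be shared with $O(1/\eps)$ bits. Then for every $\gamma>0$, DGC needs $\eps^{-6/5+\gamma}$ iterations to guarantee an $\eps$-solution, whatever its step-size, penalty and number of inner updates.
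\end{remark}

\begin{remark}
In the hard instances, each user's samples are independent draws from its own distribution. For such data the natural accuracy is the sampling error, $\eps\approx N^{-1/2}$. Up to polynomial factors in $d$, the optimal communication at that accuracy has exponent $3/5$ in $N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Among protocols with polynomial dependence on the dimension, the communication exponent of distributed $K$-means is $6/5$, and the upper bound extends to all smooth radial losses. We have not determined the exponent in a fixed dimension or the best dependence on $K$ and $d$. It is also open whether $6/5$ can be attained with polynomial local computation, or by a method that exchanges only centers.

\appendix

\section{Introduction}

Appendix \ref{app:intuition} is informal and is not used in the proofs. Appendix \ref{app:proofs} proves both theorems. Auxiliary symbols are local to the proof in which they are introduced.

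\section{Algorithm intuition}\label{app:intuition}

\paragraph{The upper bound.} A sample of size $s$ locates centers within $s^{-1/2}$ of the optimal cost. Near a point where the cost cannot be decreased quickly, moving by $r$ changes the individual gradients by only $O(r)$ on average. The corrected model \eqref{eq:Q} therefore has slope error $\sqrt{r/s}$, and can be trusted up to radius $r=s\eps^2$. One gradient exchange then gains $\eps r=s\eps^3$, so $s^{-3/2}\eps^{-3}$ exchanges suffice. This equals $s$ when $s=\eps^{-6/5}$.

\paragraph{The lower bound.} These errors can occur at all scales at once. At length scale $\ell$, a dataset can store a table of $s$ entries as features of the cost of height $\ell^{3/2}s^{-1/2}$. Their slope exceeds $\eps$ for $s\eps^2\le\ell\le1$. When $s=\eps^{-6/5}$, the heights over this range of scales vary by a factor $s$. This leaves room for a nested search of about $s$ steps, in which each completed search at one scale permits one step at the next.

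\section{Missing proofs}\label{app:proofs}

\subsection{Proofs from Section \ref{sec:upper}}

Until the last step, $F$ and $\E$ refer to the rounded data. For $\bx\in\mathcal G$ let $\mathcal B$ be the ball of radius $4r$ about $\bx$, and put
\[
D_y(\bz)=F_y(\bx)+\langle g_y(\bx),\bz-\bx\rangle+\tfrac12\|\bz-\bx\|^2-F_y(\bz),\qquad D=\E D_y .
\]
By smoothness, $D_y$ is nonnegative and is a maximum of convex functions. It vanishes at $\bx$. Since $\|\nabla_xf(x,y)\|\le\|x-y\|$, it is $12$-Lipschitz on $\mathcal B$. By definition,
\begin{equation}\label{eq:id}
\begin{aligned}
F(\bz)-F(\bx)&=\langle g(\bx),\bz-\bx\rangle+\tfrac12\|\bz-\bx\|^2-D(\bz),\\
Q(\bz)&=\langle\tilde g,\bz-\bx\rangle+\tfrac12\|\bz-\bx\|^2-\hat D(\bz).
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:conc}
With probability at least $1-\eps$, we have $|\hat F-F|\le\delta$ on $\mathcal G$, and the following holds for all $\bx\in\mathcal G$ and $\bz,\bz'\in\mathcal B$. If $\|\bz-\bz'\|\le t$ and $X_y=D_y(\bz')-D_y(\bz)$, then
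\begin{equation}\label{eq:conc}
|\hat\E X-\E X|\le\delta\sqrt{t\,\E|X|}+\delta^2t+\theta .
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from Hoeffding's inequality and a union bound. For the second, take $t=\|\bz-\bz'\|$, so $|X|\le12t$ and $\E X^2\le12t\,\E|X|$. Apply Bernstein's inequality to every $\bx\in\mathcal G$ and every pair in a net of $\mathcal B$ whose mesh is a small multiple of $\theta^2$. There are $\exp(O(Kd\log(K/\theta)))$ such triples. Lipschitz continuity extends the bound to all pairs, with additional error at most $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on the event of Lemma \ref{lm:conc}. Implicit constants in the error estimates do not depend on $c$. Since $\delta\sqrt r=c\eps$ and $\delta^2\le c\eps$, \eqref{eq:conc} gives
\begin{equation}\label{eq:use}
t\ge\eps\ \text{ and }\ \E|X|=O(rt)\quad\Longrightarrow\quad|\hat\E X-\E X|=O(c\eps t).
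\end{equation}
Projection onto the unit ball does not increase $F$, so $F([\bz])\le F(\bz)+O(\theta)$.

\emph{Progress.} A gradient step decreases $F$ by at least $r^2/2-O(\theta)\ge\eps r/16$. Now consider a step to $[\bz]$. If $F(\bx)-F(\bz)\ge r^2$, the same decrease is immediate. Otherwise \eqref{eq:id} and $\|\tilde g\|\le r$ give $D(\bz)=O(r^2)$. Then \eqref{eq:use}, applied to the pair $\bx,\bz$ with $t=4r$, gives
\begin{equation}\label{eq:model}
F(\bz)-F(\bx)\le Q(\bz)+O(c\eps r).
\end{equation}
For small $c$ the step again gains $\eps r/16$. The initial cost is at most $F^\star+2\delta+O(\theta)$. Hence there are $O(1+\delta/(\eps r))=O(\eps^{-6/5})$ iterations.

\emph{Termination.} At the last iteration $Q(\bz)>-\eps r/8$. Minimality of $\bz$ and $Q(\bx)=0$ imply $Q(\bz)\le0$, $\|\bz-\bx\|\le r$, and $Q\ge-\eps r$ on $\mathcal B$. So $\hat D\le13r^2$ on $\mathcal B$ by \eqref{eq:id}. By \eqref{eq:conc},
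\[
D\le13r^2+\delta\sqrt{4rD}+4\delta^2r+\theta,
\]
and therefore $D=O(r^2)$ on $\mathcal B$. In particular \eqref{eq:model} holds, which gives $F(\bz)\le F^\star+O(c\eps^{3/5})$.

Let $e$ be a unit vector and $X_y=D_y(\bz+\eps e)-D_y(\bz)$. As $D_y$ is convex and nonnegative and $\eps\le r$,
\[
-\frac\eps rD_y(\bz-re)\le X_y\le\frac\eps rD_y(\bz+re).
\]
Thus $\E|X|=O(r\eps)$, and \eqref{eq:use} applies with $t=\eps$. Minimality of $\bz$ gives $Q(\bz+\eps e)\ge Q(\bz)-\eps^2/8$. Consequently
\begin{equation}\label{eq:locmin}
F(\bz+\eps e)\ge F(\bz)-\eps^2/8-O(c\eps^2).
\end{equation}
Rounding the output and restoring the original data change costs by $O(\theta)$. So the cost bound and \eqref{eq:locmin} hold for the actual output and the original data. If a nearest-center assignment had gradient $G$ with $\|G\|>\eps$, smoothness of $H(\cdot,C)$ would give $F(\bz-\eps G/\|G\|)<F(\bz)-\eps^2/2$. This contradicts \eqref{eq:locmin} for small $c$.

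\emph{Communication.} Sampling is done by sending subtree weights up the tree, multinomial counts down, and samples up. A link carries at most $M$ samples, and $O(Kd)$ numbers per iteration. Each number needs $O(\log(mKd/\eps))$ bits.
\end{proof}

\subsection{Proofs from Section \ref{sec:lower}}

We prove the bound $\eps^{-6/5+3\gamma}$ for $0<\gamma<1/3$, which is equivalent. All asymptotics are for $\eps\to0$. Put
\[
\beta=3\lceil 2\gamma^{-1}\log_2\log_2(1/\eps)\rceil,\qquad b=2^\beta,\qquad w=h\beta,\qquad s=b^h=2^w,
\]
where $h$ is the largest integer with $b^h\le\eps^{-6/5+2\gamma}$. Then $w^5\le b^\gamma$. We write $\Pi$ for any bound of the form $b^{O(1)}$ with an absolute exponent. Such bounds are polylogarithmic in $1/\eps$.

\subsubsection{A hard search problem}

Take $b$ complete $b$-ary trees, with leaves at level $1$ and roots at level $h$. A node $u$ of level $j$ is a string $(k_h,\ldots,k_j)$ of indices in $\{0,\ldots,b-1\}$. It has a table of $b^j$ cells, addressed by $\{0,1\}^{j\beta}$. Each cell holds a word of $1+w$ bits.

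We are promised that all words in the table of $u$ are zero except one \emph{marked} word $(1,\pi_u)$, at address $a_u$. For a leaf, $a_u=0$. For any other node, $a_u$ is the first $j\beta$ bits of the XOR of the \emph{payloads} $\pi_{u'}$ of its children. The task is to find $a_u$ for the first root.

In the two-user version each input bit is given as $\sum_lX_lY_l\bmod2$. The first user holds the string $X$ and the second holds $Y$. The strings have length $C_1w$, for a large absolute constant $C_1$.

\begin{lemma}\label{lm:search}
Solving the two-user problem with error at most $5/12$ takes $\Omega(s/b)$ bits.
\end{lemma}
\begin{proof}
First consider a deterministic algorithm that reads whole cells, and finishes by reading the cell it outputs. Choose the payloads independently and uniformly. Let $P_u$ be the probability that it reads the marked cell of $u$, and $Q_u$ the expected number of cells it reads in that table.

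Fix a node $u$ of level $j\ge2$ and a child $u'$, and condition on all payloads except $\pi_{u'}$. This fixes $a_{u'}$ and all tables other than those of $u$ and $u'$, while $a_u$ remains uniform. Run the algorithm with these two tables set to zero, until it halts or reads cell $a_{u'}$ of $u'$. Suppose it reads $k$ distinct cells of $u$. The true run agrees with this one until one of the two marked cells is read. So with probability $k/b^j$ it reads the mark of $u$ without having read that of $u'$. It reads the $i$-th of these $k$ cells with probability at least $1-(i-1)/b^j$, hence at least $k/2$ of them in expectation. It follows that $P_u\le P_{u'}+2Q_u/b^j$. Summing over children,
\[
b^jP_u\le\sum_{u'}b^{j-1}P_{u'}+2Q_u .
\]
For leaves $P_u\le Q_u$. Hence $sP_{\rm root}\le b\sum_uQ_u$. By averaging, randomized algorithms with error $1/2$ need $\Omega(s/b)$ queries.

Now use \cite[Theorem 1.2]{lifting} with the inner product gadget. It states that composing a search problem on $n_0$ bits with inner products of length $l\ge C\log n_0$ gives communication complexity $\Omega((q-O(1))l)$ at error $\alpha$. Here $C$ is absolute and $q$ is the randomized query complexity at error $\alpha+2^{-\Omega(l)}$. We have $\log n_0=O(w)$, and we allow any output when the promise fails.
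\end{proof}

\subsubsection{Storing a table in ridge functions}

Write $\|\Psi\|_{\rm r}\le R$ if
\[
\Psi(\zeta)=\int\phi_\alpha(\langle\omega_\alpha,\zeta\rangle)\,d\mu(\alpha),
\]
where $\mu$ is a positive measure of mass at most $R$, the $\omega_\alpha$ are unit vectors, and the profiles $\phi_\alpha\in C^{1,1}(\R)$ satisfy $|\phi_\alpha(0)|,|\phi_\alpha'(0)|,\|\phi_\alpha''\|_\infty\le1$. We call the least such bound the ridge norm. It is subadditive.

Call a function \emph{elementary} if it is the Fourier transform of a complex measure with finite absolute moments of all orders. Constants, cosines and smooth compactly supported functions are elementary, and so are their sums and products. A fixed real elementary function of $O(1)$ affine forms, each of slope at most $\Lambda\ge1$, is a mixture of cosines. Its ridge norm is therefore $O(\Lambda^2)$.

Let $w=w'+w''$. View a table $\xi:\{0,1\}^w\to\{\pm1\}$ as $2^{w'}$ \emph{windows} $\xi_q:\{0,1\}^{w''}\to\{\pm1\}$, where $q$ is the integer given by the first $w'$ bits. Expand $\xi_q(z)=\sum_S\hat\xi_q(S)(-1)^{\sum_{i\in S}z_i}$. Call $\xi$ \emph{flat} if $|\hat\xi_q(S)|\le4\sqrt{w2^{-w''}}$ for all $q,S$. By Hoeffding's inequality, a uniformly random table fails to be flat with probability at most $2^{w+1}e^{-8w}$. Put
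\[
\Xi_q(z)=\sum_S\hat\xi_q(S)\prod_{i\in S}\cos\pi z_i,\qquad L=60w .
\]
This is the multilinear extension of $\xi_q$, evaluated at cosines. So $\Xi_q=\xi_q$ on Boolean points, and $\Xi_q$ and its partial derivatives of order at most two are bounded by $\pi^2$.

\begin{lemma}\label{lm:table}
For a flat table there is a smooth function $T(\tau,z,r)$ on $\R\times\R^{w''}\times\R$ such that:
\begin{enumerate}
\item[(i)] $T(\tau,z,0)=0$.
\item[(ii)] If $q$ is a window, $L|\tau-q|\le1$, $\|z\|_\infty\le2$ and $|r|\le2$, then $T=\sin r\,\cos(L(\tau-q))\,\Xi_q(z)$.
\item[(iii)] $T$ and its partial derivatives of order at most two in $(L\tau,z,r)$ are $O(1+\|z\|_\infty)$.
\item[(iv)] Substituting linear forms of slope at most $\Lambda\ge1$ for $\tau,z_i,r$ gives a function of ridge norm at most $w^{O(1)}\Lambda^22^{w''/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $\phi(t)=\chi(t/10w)\sin t$. With independent uniform signs $\varsigma_i$, define
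\[
T=\sum_q\sum_S\hat\xi_q(S)\,\E_\varsigma\,\phi\Big(r+\varsigma_0L(\tau-q)+\pi\sum_{i\in S}\varsigma_iz_i\Big).
\]
Oddness of $\phi$ gives (i). Under the conditions of (ii), only window $q$ contributes, and $\phi=\sin$ at all its arguments. Averaging over the signs gives the formula.

For (iii), write $\phi(t)=\int e^{i\omega t}\hat\phi(\omega)d\omega$, where $\int(1+\omega^2)|\hat\phi|=O(1)$. The contribution of window $q$ is
\[
\int\hat\phi(\omega)e^{i\omega r}\cos(\omega L(\tau-q))\,\Xi_q(\omega z)\,d\omega,
\]
so it and its first two derivatives are $O(1)$. By the support of $\phi$, only $O(1+\|z\|_\infty)$ windows contribute near any point.

For (iv), fix $S$ and the signs. The sum over $q$ is then a function of a single linear form, of slope $O(w\Lambda)$. It consists of translates of $\phi$ with disjoint supports. Its profile and first two derivatives are thus $O(\sqrt{w2^{-w''}})$. Sum over the $2^{w''}$ sets $S$.
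\end{proof}

\subsubsection{A function whose stationary points solve the search problem}

\begin{lemma}\label{lm:hard}
There are numbers $n,R,1/\iota$, all between $b$ and $b^{O(1)}$, with the following property. From its input to the search problem, user $i$ can construct $\Psi_i:\R^n\to\R$ with $\|\Psi_i\|_{\rm r}\le R$. Under the promise, $\Psi=\Psi_1+\Psi_2$ satisfies:
\begin{enumerate}
\item[(a)] $\langle\nabla\Psi(\zeta),\zeta\rangle\ge\frac12\|\zeta\|^2$ whenever $\|\zeta\|\ge R$.
\item[(b)] If, for some real $\lambda$,
\begin{equation}\label{eq:stat}
\|\nabla\Psi(\zeta)-\lambda\zeta\|\le\iota s^{-5/6-\gamma},\qquad|\lambda|\le\iota\min\{1,|\Psi(\zeta)|\},
\end{equation}
then the answer to the search problem can be read from $\zeta$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\iota$ last, as a sufficiently large negative power of $b$. No bound $\Pi$ depends on it.

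\emph{Scales.} For $j\in[h]$ set
\[
\ell_j=b^{2(j-h)/3},\qquad E_j=(bw^5)^{j-h}s^{-1/2}.
\]
From $w^5\le b^\gamma\le b^{1/3}$ and $\ell_j\ge s^{-2/3}$ we get
\begin{equation}\label{eq:scales}
E_j\le\ell_j^{3/2}s^{-1/2},\qquad s^{-1/2}\le E_j/\ell_j^2\le s^{-1/6},\qquad E_j/\ell_j\ge s^{-5/6-\gamma}.
\end{equation}
Also $E_j/\ell_j$ increases with $j$. Each variable $x$ below has a level $j$, and the corresponding coordinate of $\zeta$ is $\ell_jx$.

\emph{Tables.} Each user writes $(-1)^X$, for each of its bits $X$, as a product of two random signs. A cell is then described by $J=O(w^2)$ signs. A \emph{slot} is a pair $(j,k)$ with $0\le k<b$. For each $l\in[J]$ it has a table on $\{0,1\}^w$, which maps $(k_h,\ldots,k_{j+1},a)$ to the $l$-th sign of cell $a$ of node $(k_h,\ldots,k_{j+1},k)$. Each table belongs to one user and is uniformly distributed. At level $j$ use $w'=\frac23\beta\max\{h-j-1,0\}$, so that $2^{w''}\le bs\ell_j$. By a union bound, each user can fix its signs so that all its tables are flat.

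\emph{Variables.} Fix elementary functions with values in $[0,1]$ as follows.
\begin{itemize}
\item Within distance $1/3$ of $\{0,1\}$, $S$ is the nearest bit and $\Delta$ is the squared distance to it. Elsewhere $\Delta\ge1/9$.
\item $\Theta,\Omega,\Gamma$ are nonincreasing on $[0,\infty)$. We have $\Theta=1$ on $[0,2]$, $\Omega(x)=1-x$ on $[0,0.9]$, and $\Gamma(0)=1$. They vanish from $3$, $3/2$ and $1/3$ onward, respectively.
\item $\mathrm{par}(x)=(1-\cos\pi x)/2$.
\item Within sup-distance $1/2$ of four signs that encode bits $X,Y$, the function $\mathrm{And}$ on $\R^4$ equals $XY$.
\end{itemize}
At level $j$, slot $k$ has \emph{primary} variables $a_k\in\R^{j\beta}$ (an address) and $v_k\in\R^J$ (the signs read there). With $\varrho_k=36\sum_i\Delta(a_{k,i})$, consider the circuit
\begin{align*}
\tilde a_{k,i}&=S(a_{k,i}),&\theta_k&=\Theta(\varrho_k),\\
r_{k,l}&=\arcsin(\theta_kv_{k,l}/4),&V_{k,i}&=\Omega(\varrho_k)\,\mathrm{par}\big(\textstyle\sum\mathrm{And}\big),\\
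o_k&=S(V_{k,0}),&e_k&=\Gamma\big(o_k+\textstyle\sum_{k'<k}(1-o_{k'})\big),\\
c_i'=c_i''&=S\big(\textstyle\sum_k\mathrm{bit}_i(k)e_k\big),&t_i&=\mathrm{par}\big(\textstyle\sum_kV_{k,i}\big).
\end{align*}
In $V_{k,i}$, $0\le i\le w$, the sum runs over the quadruples of coordinates of $v_k$ that encode bit $i$ of the word. Bit $0$ is the mark. There are $\beta$ pairs $c_i',c_i''$, and the $t_i$ have $1\le i\le w$. The formula for $r_{k,l}$ is used on $[0,1]\times[-3,3]$ and extended to an elementary function bounded by one.

Give every gate, including each $\Delta$ and each $\mathrm{And}$, an \emph{auxiliary} variable $p$ of level $j$. Let $g_p$ be its gate function, evaluated on the variables of its inputs. It is bounded by one and is one of finitely many elementary functions of at most four affine forms with bounded coefficients. The circuit has constant depth. The total number of variables is $n=O(hbw^2)$.

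The \emph{cursor} of level $j$ is the vector $c=2c''-c'$. It will name the first slot that has not found its marked cell. Using two copies cancels the first-order effect of $\lambda$ in Step 2.

\emph{The function.} Apply Lemma \ref{lm:table} to table $l$ of slot $(j,k)$. List the cursors of levels $h,\ldots,j+1$, followed by $\tilde a_k$. Let $\tau$ be the binary-weighted sum of the first $w'$ entries, let $z$ be the remaining entries, and let $r=r_{k,l}$. Call the result $T_{j,k,l}$. A cursor entry of level $i$ has coefficient at most
\begin{equation}\label{eq:coef}
b^{\frac23(h-j-1)-(h-i)}\le b^{\frac23(i-j-1)}\le\ell_i/\ell_j
\end{equation}
in $\tau$. Hence all arguments of $T_{j,k,l}$ have slope at most $\Pi/\ell_j$ in $\zeta$.

Let $t^-$ consist of the first $j\beta$ variables $t_i$ of level $j-1$, with $t^-=0$ if $j=1$. For a large absolute constant $A$ and $\mu=b^{-4}$, put
\[
U_j=\sum_k\Big[-V_{k,0}+\frac\mu2\|a_k-t^-\|^2+A\sum_{l\in[J]}\Big(\frac12v_{k,l}^2-4T_{j,k,l}+\frac12\theta_k^2\Big)\Big].
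\]
Let $\mathrm{cut}$ be smooth and compactly supported, equal to the identity on $[-2,2]$, with $|\mathrm{cut}'|\le1$. To each auxiliary variable attach the \emph{tie}
\[
\tfrac12p^2-\mathrm{cut}(p)g_p+\tfrac12g_p^2,
\]
which equals $\frac12(p-g_p)^2$ for $|p|\le2$. Double the ties of the $c_i''$. To each primary variable $x$ attach the \emph{wall} $\frac12(|x|-2)_+^2$. Let $\stiff$ be the sum of all ties and walls, those of level $j$ multiplied by $\ell_j^2$. Set
\[
\soft=\sum_jE_jU_j,\qquad\Psi=\stiff+\soft .
\]
The terms containing the second user's tables form $\Psi_2$, and all other terms form $\Psi_1$.

\emph{Norm bound and (a).} By Lemma \ref{lm:table}(iv) and \eqref{eq:scales}, a table term has ridge norm at most $\Pi E_j\ell_j^{-2}\sqrt{s\ell_j}\le\Pi$. Every other term of level $j$ has coefficient $O(\ell_j^2)$ and is built from walls and linear, quadratic or elementary functions of forms of slope at most $\Pi/\ell_j$. Thus $\|\Psi_i\|_{\rm r}\le\Pi$.

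The function $U_j$ involves only variables of level at least $j-1$. If these are bounded by $X$, Lemma \ref{lm:table}(iii) gives the first inequality below. The second holds everywhere, for each variable $x$ of level $j$:
\begin{equation}\label{eq:growth}
\|\nabla_\zeta U_j\|\le\Pi(1+X)/\ell_j,\qquad x\,\partial_x\stiff\ge\ell_j^2(x^2-\Pi|x|).
\end{equation}
Taking $X=b\|\zeta\|/\ell_j$ gives $\|\nabla\soft\|\le\Pi s^{-1/6}(1+\|\zeta\|)$. Also $\langle\nabla\stiff,\zeta\rangle\ge\|\zeta\|^2-\Pi\|\zeta\|$. This proves (a) for a suitable $R$.

Now assume \eqref{eq:stat}.

\emph{Step 1: the auxiliary variables follow the circuit.} Let $X$ be the largest absolute value of any variable. By \eqref{eq:scales} and \eqref{eq:growth}, every variable $x$ of level $j$ satisfies
\begin{equation}\label{eq:coord}
|\partial_x\Psi-\lambda\ell_j^2x|\le\iota E_j,\qquad|\partial_x\soft|\le\Pi E_j(1+X).
\end{equation}
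Applying this and \eqref{eq:growth} to a variable attaining $X$ gives $X\le\Pi$. Put $\kappa_j=|\lambda|+E_j/\ell_j^2$. Then $|\partial_x\stiff|\le\Pi\kappa_j\ell_j^2$.

Go backwards through the circuit. Suppose every gate $p'$ that reads $p$ satisfies $|p'|\le2$ and $|p'-g_{p'}|\le\Pi\kappa_j$. Then $|p-\mathrm{cut}'(p)g_p|\le\Pi\kappa_j\le1$. So $|p|\le2$ and $|p-g_p|\le\Pi\kappa_j$. The depth is constant, so this holds for all auxiliary variables. In the same way $(|x|-2)_+\le\Pi\kappa_j$ for primary variables.

It follows that $|\Psi|\le\Pi\sum_j(E_j+\ell_j^2\kappa_j^2)\le\Pi(s^{-1/2}+\lambda^2)$. Together with \eqref{eq:stat}, this yields $|\lambda|\le\Pi\iota s^{-1/2}$. By \eqref{eq:scales} and \eqref{eq:coord},
\begin{equation}\label{eq:small}
|\partial_x\Psi|\le\Pi\iota E_j\quad\text{for each variable $x$ of level $j$.}
\end{equation}
Moreover, each auxiliary variable is within $\Pi s^{-1/6}$ of the value that the exact circuit computes from the primary variables.

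We next show, by descending induction on $j$, that the cursor gates of level $j$ output exact bits. Assume this at all levels above $j$. Denote these bits by $\bar c$, and the indices they encode by $k_h,\ldots,k_{j+1}$.

\emph{Step 2: the higher cursors are accurate at scale $\ell_j$.} Let $\mathcal E$ be the maximum of $\ell_i|c-\bar c|$ over cursor entries $c$ of levels $i>j$, with $\mathcal E=0$ if $j=h$. No gate reads $c'$ or $c''$. So \eqref{eq:stat} shows that both $(1-\lambda)c'-\bar c$ and $(1-\lambda/2)c''-\bar c$ are
\[
O\big(\ell_i^{-2}|\partial_c\soft|+\ell_i^{-1}s^{-5/6}\big).
\]
Since $2(1-\lambda/2)^{-1}-(1-\lambda)^{-1}=1+O(\lambda^2)$ and $\lambda^2\le1/s$,
\[
\ell_i|c-\bar c|=O\big(\ell_i^{-1}|\partial_c\soft|+s^{-5/6}\big).
\]
Tables of level $j'<j$ contribute at most $\Pi E_{j'}/\ell_{j'}\le\Pi s^{-1/6}\ell_j$ to the right side. For a table of level $j'\ge j$, Lemma \ref{lm:table}(ii) shows that its derivatives in $L\tau$ and in the cursor entries of $z$ vanish when the cursors equal $\bar c$. By (iii) and \eqref{eq:coef}, it contributes at most $\Pi E_{j'}\ell_{j'}^{-2}\mathcal E\le\Pi s^{-1/6}\mathcal E$. As $s^{-5/6}\le s^{-1/6}\ell_j$, we obtain $\mathcal E\le\Pi s^{-1/6}(\ell_j+\mathcal E)$, hence
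\[
\mathcal E\le\Pi s^{-1/6}\ell_j .
\]
Replacing the higher cursors by $\bar c$ thus changes the arguments $(L\tau,z)$ of level-$j$ tables by at most $\Pi s^{-1/6}$.

\emph{Step 3: eliminating the auxiliary variables.} Freeze all levels other than $j$. Let $x$, $p$ and $g$ be the vectors of its primary variables, auxiliary variables and gates. Let $y=\ell_j^2(p-g)$, doubled in the entries of $c''$. Then \eqref{eq:small} says that
\[
(I-D_pg)^\top y+\nabla_p\soft\qquad\text{and}\qquad-(D_xg)^\top y+\nabla_x\soft+\ell_j^2\nabla_x(\text{walls})
\]
have norm at most $\Pi\iota E_j$. The matrix $D_pg$ is nilpotent of constant order. Hence $\|(I-D_pg)^{-1}\|\le\Pi$, and $(I-D_pg)^{-1}D_xg$ is within $\Pi s^{-1/6}$ of the Jacobian of the exact circuit. Eliminate $y$. Then, in the derivatives of $U_j$, replace $p$ by its exact circuit value and the higher cursors by $\bar c$. Steps 1 and 2 bound the resulting error by $\Pi s^{-1/6}E_j$. We conclude that $\|\nabla\Phi(x)\|\le\Pi\iota$, where
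\begin{align*}
\Phi(x)={}&\sum_k\Big[-V_{k,0}+\frac\mu2\|a_k-t^-\|^2+\frac A2\|v_k-\theta_k\xi_k\|^2\Big]\\
&+\langle\alpha,c\rangle+\langle\alpha',t\rangle+\ell_j^2E_j^{-1}(\text{walls}).
\end{align*}
Here all gates are evaluated exactly, and $\xi_k$ is the sign vector of the cell nearest to $a_k$ in node $(k_h,\ldots,k_{j+1},k)$. We used $4T_{j,k,l}=\theta_kv_{k,l}\xi_{k,l}$. This follows from Lemma \ref{lm:table}(i) if $\theta_k=0$. Otherwise $\varrho_k<3$, so $\tilde a_k$ is the nearest Boolean address, and it follows from (ii).

The frozen vectors $\alpha,\alpha'$ are the derivatives of $\soft/E_j$ in the cursor and in the variables $t_i$ of level $j$. A level $j'<j$ has $bJ$ tables. By \eqref{eq:coef} and Lemma \ref{lm:table}(iii), each has derivative $O(wb^{j-j'-1})$ in an entry of this cursor. Hence
\[
\|\alpha\|_1=O\Big(\beta w^3\sum_{j'<j}w^{-5(j-j')}\Big)=o(1),\qquad\|\alpha'\|_1=O(bw^5\cdot bw\mu)=o(1).
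\]
At most one gate $e_k$ has argument below $1/3$, since then $o_k<1/3$ and all later arguments exceed $2/3$. So the cursor entries have bounded derivatives in each $V_{k,0}$. Therefore, for each $k$,
\begin{equation}\label{eq:back}
\sum_{i=0}^w\big|\partial_{V_{k,i}}(\langle\alpha,c\rangle+\langle\alpha',t\rangle)\big|\le\tfrac12 .
\end{equation}

\emph{Step 4: the state of a slot.} The terms of $\Phi$ involving the $V_{k,i}$ have derivative $O(1)$ in each entry of $v_k$. Where a wall is active, its derivative has the sign of that entry of $v_k-\theta_k\xi_k$. For large $A$ we get $\|v_k-\theta_k\xi_k\|_\infty\le1/4$, so these walls are inactive. If $\varrho_k\le2$, then $\theta_k=1$ and the $\mathrm{And}$ gates are locally constant. If $\varrho_k>2$, then $\Omega(\varrho_k)$ vanishes locally. In both cases the $V_{k,i}$ are locally independent of $v_k$, and so $\|v_k-\theta_k\xi_k\|\le\Pi\iota$.

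Let $a_k^*$ and $\pi_k$ be the marked address and payload of the slot's node. Unmarked words are zero, so near the present point
\begin{equation}\label{eq:word}
(V_{k,0},\ldots,V_{k,w})=\Omega(36\|a_k-a_k^*\|^2)\,(1,\pi_k).
\end{equation}
By \eqref{eq:back}, stationarity in $a_k$ now reads
\begin{equation}\label{eq:addr}
\|\sigma_k(a_k-a_k^*)+\mu(a_k-t^-)+\text{wall gradient}\|\le\Pi\iota,
\end{equation}
where $\sigma_k\ge0$, and $\sigma_k\ge36$ if $V_{k,0}>0.1$.

Call the slot \emph{locked} if $V_{k,0}>0.1$. Its walls are then inactive, and \eqref{eq:addr} gives $\|a_k-a_k^*\|=O(\mu\sqrt w)$ and $V_{k,0}=1-O(\mu^2w)$. Thus in the exact circuit $o_k=1$ for locked slots and $o_k=0$ for all others. The exact cursor encodes the first unlocked slot, or $0$ if there is none. As $S$ is constant near $0$ and $1$, the actual cursor gates output the same bits. This completes the induction.

\emph{Step 5: every slot is locked.} Otherwise take the lowest level $j$ with an unlocked slot, and the first such slot $k$. The cursor of level $j$ encodes $k$. If $j>1$, the slots of level $j-1$ therefore correspond to the children of this slot's node, and they are all locked. By \eqref{eq:word}, each sum $\sum_{k'}V_{k',i}$ at that level is within $O(b\mu^2w)$ of the sum of the $i$-th payload bits. Hence $\|t^--a_k^*\|=o(1)$. If $j=1$, both vectors are zero.

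Take the inner product of the vector in \eqref{eq:addr} with $a_k-a_k^*$. The first and third terms contribute nonnegatively. So
\[
\|a_k-a_k^*\|\le\|t^--a_k^*\|+\Pi\iota/\mu=o(1),
\]
and the slot is locked, a contradiction. Finally, rounding the address variables of the first slot of level $h$ gives the answer.
\end{proof}

\subsubsection{Realizing the function by a dataset}

\begin{lemma}\label{lm:real}
Fix $K\ge2$. Let $n$ be large, $0<\eta\le n^{-3}$, $\eps\le\eta^5$ and $d=n+1$, and let $N\ge d^2\eps^{-2}$ be even. Suppose that $\|\Psi_i\|_{\rm r}\le1$ on $\R^n$ for $i=1,2$, and that $\Psi=\Psi_1+\Psi_2$ satisfies $\langle\nabla\Psi(\zeta),\zeta\rangle\ge\eta\|\zeta\|^2$ for $\|\zeta\|\ge1$. Then user $i$ can generate $N/2$ samples in the unit ball of $\R^d$ from $\Psi_i$ alone, with $O(\log(1/\eps))$ bits per coordinate, so that the following holds with probability at least $11/12$. Every $\eps$-solution of $K$-means determines, by a rule independent of the input, a point $\zeta$ such that for some $\lambda$
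\[
\|\zeta\|\le1,\qquad\|\nabla\Psi(\zeta)-\lambda\zeta\|\le\eps\eta^{-4},\qquad|\lambda|\le\eta^2|\Psi(\zeta)| .
\]
\end{lemma}

\begin{proof}
Take $K=2$ first. We use points of norm at most $2$. Scaling them into the unit ball affects only implicit constants. Write points of $\R^d$ as $(t,\omega)\in\R\times\R^n$, and put $e_0=(1,0)$ and $\eta'=3n\eta$. For a measure $\nu$ on $\R\times S^{n-1}$ let
\[
h_\nu(z)=\int|t+\langle\omega,z\rangle|\,d\nu .
\]
Say that $\nu$ has \emph{intensity} $I$ if it is a mixture, of total weight at most $I$, of measures on lines $\R\times\{\omega\}$ with density at most one.

\emph{Step 1: representing $\Psi_i$.} Let $\phi$ be a profile. On $[-3n,3n]$, the functions
\[
\tfrac12x^2-\phi(x)\qquad\text{and}\qquad\int_{-3n}^{3n}|x+t|\,\frac{1-\phi''(-t)}2\,dt
\]
have the same second derivative. They differ by an affine function with slope $O(n)$ and constant term $O(n^2)$. A bounded constant density on $[3n,6n]$ or on $[-6n,-3n]$ supplies the slope. Rescale by $\eta$ and integrate over profiles. Up to a constant, this represents $\frac12z^\top\Sigma z-\eta^2\Psi_i(z/\eta)$ for some $0\preceq\Sigma\preceq I$. Add zero profiles along the eigenvectors of $I-\Sigma$, weighted by its eigenvalues. We obtain a positive measure $\nu_i$ of intensity $O(n)$, supported in $|t|\le2\eta'$, with
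\[
h_{\nu_i}(z)=\tfrac12\|z\|^2-\eta^2\Psi_i(z/\eta)+\mathrm{const}\qquad(\|z\|\le\eta').
\]
The constant is $O(n\eta'^2)$.

\emph{Step 2: a rotation-invariant background.} Let $d\omega$ be the uniform probability measure on $S^{n-1}$ and $d\chi=(1+t^2)^{-(n+2)/2}dt\,d\omega$. Weighting $\chi$ by $\sqrt{1+t^2}$ and projecting radially gives a multiple of the uniform measure on $S^n$. So $h_\chi(z)=\frac2n\sqrt{1+\|z\|^2}$, the factor being found at $z=0$. Let $\chi_\eta$ be the restriction of $\chi$ to $|t|\le\eta$. Then
\[
h_{\chi_\eta}(z)=\tfrac2n\sqrt{1+\|z\|^2}-\tfrac2n(1+\eta^2)^{-n/2}-W(z),
\]
where $W(z)=\int_{|t|>\eta}(|t+\langle\omega,z\rangle|-|t|)\,d\chi$. The function $W$ is convex and nonnegative, and vanishes for $\|z\|\le\eta$. The same statements hold with $\eta'$ in place of $\eta$.

Let $\upsilon$ be $dt\,d\omega$ restricted to $|t|\le\eta'$, so $h_\upsilon(z)=\|z\|^2/n+\eta'^2$ for $\|z\|\le\eta'$. Set
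\[
\bar\nu_i=n^3\chi_\eta+n\chi_{\eta'}-\tfrac n2\upsilon+\nu_i .
\]
This measure is positive because $n\eta'^2=o(1)$. It has intensity $O(n^3)$ and mass $(2+o(1))n^3\eta$. For a constant $a_i=(2+o(1))n^2$ and all $\|z\|\le\eta'$,
\begin{equation}\label{eq:exact}
h_{\bar\nu_i}(z)+a_i=(2n^2+2)\sqrt{1+\|z\|^2}-n^3W(z)-\eta^2\Psi_i(z/\eta).
\end{equation}

\emph{Step 3: the data.} Put $p=\sqrt\eta$ and $\kappa=p/(2n^2)\ge\eta^2$. User $i$ takes the measure $\kappa\bar\nu_i$, which we call the band. It places the remaining probability at $p_ie_0$, with $p_i$ chosen so that this probability times $p_i$ equals $\kappa a_i$. It then symmetrizes under $y\mapsto-y$. We have $p_i=(1+o(1))p$, and the band has mass $(1+o(1))n\eta p=o(p^2)$. The user draws $N/2$ independent samples and rounds them to accuracy $\eps$. Let $P$ be the average of the two distributions.

Halfspaces have VC dimension $d+1$. By the VC inequality, applied to each coordinate, with probability at least $11/12$ the empirical mass and first moment of the unrounded samples in every halfspace are within $O(d/\sqrt N)=O(\eps)$ of those under $P$. Assume this event.

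\emph{Step 4: the form of a solution.} The centers $\pm pe_0$ have cost $o(p^2)$. So an $\eps$-solution has cost $o(p^2)$, and its centers must be $x_\pm=\pm pe_0+o(p)$. Their bisector is $\langle u,y\rangle=\vartheta$, where
\[
u=\frac{x_+-x_-}{\|x_+-x_-\|}=e_0+o(1),\qquad\vartheta=\tfrac12\langle u,x_++x_-\rangle=o(p).
\]
On $[-p/2,p/2]$ the variable $\langle u,y\rangle$ has density $O(\kappa n^3)=o(1)$ under $P$. Thus rounding and ties affect only an $O(\eps)$ fraction of the assignments.

Let $\pi_\pm=\frac12+o(1)$ be the $P$-masses of the two sides. Their first moments are $Z$ and $-Z$, since $P$ has mean zero. Stationarity gives
\begin{equation}\label{eq:means}
x_\pm=\pm Z/\pi_\pm+O(\eps).
\end{equation}
By symmetry $|\pi_+-\pi_-|=P(|\langle u,y\rangle|\le|\vartheta|)=o(|\vartheta|)$. On the other hand, \eqref{eq:means} gives $|\vartheta|=O(|\pi_+-\pi_-|+\eps)$. Hence $\vartheta=O(\eps)$. With $\mathcal H(u)=\E_P|\langle u,y\rangle|$, it follows that $2Z=\nabla\mathcal H(u)+O(\eps)$. By \eqref{eq:means}, $Z$ is parallel to $u$ up to $O(\eps)$. So the gradient of $\mathcal H$ along the unit sphere at $u$ is $O(\eps)$.

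Write $u=(1,z)/\sqrt{1+\|z\|^2}$ and set $\zeta=z/\eta$. Only the band contributes to the last $n$ coordinates of $Z$. By \eqref{eq:means}, $\|z\|\le(2+o(1))n\eta+O(\eps/p)<\eta'$. So \eqref{eq:exact} applies near $z$, and there
\[
\mathcal H(u)=\kappa\Big(2n^2+2-\frac{\psi(z)}{\sqrt{1+\|z\|^2}}\Big),\qquad\psi(z)=n^3W(z)+\tfrac12\eta^2\Psi(z/\eta).
\]
Differentiating,
\begin{equation}\label{eq:final}
\Big\|\nabla\psi(z)-\frac{\psi(z)\,z}{1+\|z\|^2}\Big\|=O(\eps\eta^{-2}).
\end{equation}
Suppose $\|\zeta\|>1$, and take the inner product of this vector with $z$. The contribution of $W$ is nonnegative, because $\langle\nabla W(z),z\rangle\ge W(z)\ge0$. Since $|\Psi(\zeta)|\le5\|\zeta\|^2$ and $\eta'^2=o(\eta)$, the contribution of $\Psi$ is at least $\frac14\eta\|z\|^2\ge\frac14\eta^2\|z\|$. This contradicts \eqref{eq:final}, as $\eps\le\eta^5$. Therefore $\|\zeta\|\le1$, where $W$ and $\nabla W$ vanish. Now \eqref{eq:final} gives the claim, with $\lambda=\eta^2\Psi(\zeta)/(1+\|z\|^2)$.

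For $K>2$, each user moves half of its probability, in equal parts, to the points $10ke_0$, $k\in[K-2]$. Cost $o(p^2)$ forces one center near each of them and one near each of $\pm pe_0$. The last two centers receive exactly the samples from the original distribution, so the argument above applies to them. Finally scale all data by $1/(10K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Given an input to the search problem, the users construct the functions $\Psi_i$ of Lemma \ref{lm:hard}. Put
\[
\tilde\Psi_i(\zeta)=R^{-3}\Psi_i(R\zeta),\qquad\eta=\min\{n^{-3},\iota/(5R)\}.
\]
Then $\|\tilde\Psi_i\|_{\rm r}\le1$, and part (a) gives the growth hypothesis of Lemma \ref{lm:real}. Also $1/\eta$ is polylogarithmic in $1/\eps$, so $\eps\le\eta^5$. The users generate their datasets without communicating and run the clustering protocol.

With probability at least $7/12$, the first user obtains a point $\tilde\zeta$ as in Lemma \ref{lm:real}, with multiplier $\tilde\lambda$. Put $\zeta=R\tilde\zeta$ and $\lambda=R\tilde\lambda$. Since $|\tilde\Psi(\tilde\zeta)|\le5$, we have $|\lambda|\le\iota\min\{1,|\Psi(\zeta)|\}$. The choice of $s$ gives $s^{5/6+\gamma}\le\eps^{-1+\gamma/3}$, so for small $\eps$
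\[
\|\nabla\Psi(\zeta)-\lambda\zeta\|\le R^2\eta^{-4}\eps\le\iota s^{-5/6-\gamma}.
\]
By Lemma \ref{lm:hard}(b), the first user knows the answer to the search problem and can announce it with $w$ bits. By Lemma \ref{lm:search}, the clustering protocol has cost $\Omega(s/b)-w$. As $s\ge\eps^{-6/5+2\gamma}/b$, this exceeds $\eps^{-6/5+3\gamma}$ for small $\eps$. The dimension is $n+1\le b^{O(1)}=(\log(1/\eps))^{O(1/\gamma)}$.
\end{proof}

\end{document}
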